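\documentclass{article}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{Weighted majority tournaments and Kemeny ranking in the plane:\\ a proof by one telescoping sum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Escoffier, Spanjaard and Tydrichov\'a showed that 2-dimensional Euclidean preferences induce all weighted tournaments with weights of the same parity under norm $\ell_2$, and all bipartite ones with even weights under norms $\ell_1$ and $\ell_\infty$. They deduced that Kemeny ranking and Slater ranking are NP-hard on these three domains. We give a simpler proof. The pairs of candidates are sorted by slope, and the numbers of voters are half the differences between consecutive weights. One telescoping sum verifies all the majority margins, for odd and even weights alike, and each norm then takes one distance formula. All coordinates are integers. A short additional argument extends the hardness results to every fixed norm $\ell_p$ with $1<p<\infty$, as these authors conjectured for Kemeny ranking.
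\end{abstract}

\section{Introduction}

The Kemeny rule \cite{kemeny} aggregates the rankings of several voters into a ranking that has as few pairwise disagreements with them as possible. Finding such a ranking is NP-hard \cite{btt}. It is easy when voters and candidates are points on a line and voters prefer closer candidates, since majority comparisons then have no cycles. Escoffier, Spanjaard and Tydrichov\'a \cite{est} proved that a second dimension brings the hardness back.

\begin{theorem}[\cite{est}]\label{th:kemeny}
For each $p\in\{1,2,\infty\}$, Kemeny ranking is NP-hard for profiles that are 2-Euclidean under $\ell_p$, even when the input includes the positions of the voters and candidates.
\end{theorem}

Their main step is a planar version of the theorems of McGarvey \cite{mcgarvey} and Debord \cite{debord}.

\begin{theorem}[\cite{est}]\label{th:induce}
Let $w$ be a weighted tournament whose weights all have the same parity. Then $w$ is induced by a profile that is 2-Euclidean under $\ell_2$. If $w$ is bipartite with even weights, the same holds under $\ell_1$ and under $\ell_\infty$.
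\end{theorem}

The reduction also covers the Slater rule \cite{slater}.

\begin{corollary}[\cite{est}]\label{cor:slater}
Theorem~\ref{th:kemeny} holds with Slater ranking in place of Kemeny ranking.
\end{corollary}

The proof in \cite{est} follows McGarvey's method: each arc gets two voters who agree on that arc and cancel each other on all other pairs. This is carried out on a square, on a rotated square and on a circle. Each time, one finds two points equidistant from the ends of the arc, moves them by a small $\epsilon$, and checks the cancellation. Odd weights need an additional voter. Related results are known for preferences single-peaked on a circle \cite{pl} and for two-crossing preferences \cite{cw}.

In this note we prove the three statements without building a pair of voters for each arc. We solve for the whole profile at once, by a formula that involves no norm and treats both parities together (Lemma~\ref{lem}). No equidistant points have to be found or perturbed, and what remains for each norm is to write down a distance. For $n$ candidates, the profile has at most $\binom n2$ distinct rankings, against up to $2\binom n2$ for the pairs of voters in \cite{est}. The positions are integers of $O(n)$ bits, also under $\ell_2$, where \cite{est} specifies them by angles. The only result we use without proof is the NP-hardness of the feedback arc set problem.

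The same lemma settles the conjecture made in the conclusion of \cite{est}.

\begin{theorem}\label{th:lp}
Fix a real number $p$ with $1<p<\infty$. Theorem~\ref{th:kemeny} and Corollary~\ref{cor:slater} hold under $\ell_p$. Moreover, every weighted tournament whose weights all have the same parity is induced by a profile that is 2-Euclidean under $\ell_p$.
\end{theorem}

Several ingredients come from earlier work. From \cite{est} we keep the use of powers of two to tell pairs apart, and the layout for $\ell_1$, with candidates on two sides of a square and voters on the other two. Ranking points by a linear score is Tucker's vector model \cite{tucker}, and the orders obtained as the direction turns form the circular sequence of Goodman and Pollack \cite{gp}. That distant voters behave like linear scores is classical under $\ell_2$ \cite{carroll,bl}, and is used under $\ell_p$ by Zeitlin and Coupette \cite{zc}. The reduction from feedback arc set, with subdivided arcs, is standard \cite{btt,dkns}.

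Section~\ref{sec:def} contains the definitions, the lemma and the reduction. Sections~\ref{sec:l1}, \ref{sec:linf} and \ref{sec:l2} prove Theorem~\ref{th:induce} for the three norms. Section~\ref{sec:lp}, on which nothing else depends, proves Theorem~\ref{th:lp}.

\section{Definitions and notations}\label{sec:def}

\subsection{Kemeny ranking}

A \emph{profile} $\mathcal P$ is a finite list of strict rankings of candidates $c_1,\dots,c_n$ ($n\ge2$), one for each voter. The \emph{margin} of $c_i$ over $c_j$ is the number of voters who prefer $c_i$ to $c_j$, minus the number who prefer $c_j$ to $c_i$. For a ranking $>$, let $KT(>,\mathcal P)$ be the sum, over all voters, of the number of pairs of candidates on which the voter disagrees with $>$.

\begin{definition}
Given $\mathcal P$, \emph{Kemeny ranking} asks for a ranking $>$ with minimum $KT(>,\mathcal P)$. \emph{Slater ranking} asks for a ranking $>$ with the fewest pairs $c_j>c_i$ in which $c_i$ has a positive margin over $c_j$.
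\end{definition}

\subsection{Euclidean preferences under norm $\ell_p$}

We write $\|(x,y)\|_p=(|x|^p+|y|^p)^{1/p}$ for $1\le p<\infty$, and $\|(x,y)\|_\infty=\max(|x|,|y|)$. The corresponding distance is $d_p$.

\begin{definition}
A profile is \emph{2-Euclidean under $\ell_p$} if voters and candidates can be given positions in $\mathbb R^2$ such that each voter $v$ ranks the candidates $c_i$ by strictly increasing $d_p(v,c_i)$.
\end{definition}

As an intermediate step we use voters of a simpler kind. Attach a point $P_i=(x_i,y_i)$ to each candidate $c_i$. The \emph{linear voter} $(a,b)$ ranks the candidates by decreasing \emph{score} $ax_i+by_i$; we require the $n$ scores to be distinct. The linear voter $-(a,b)$ has the reverse ranking.

\subsection{Weighted tournaments}\label{subsec:tournament}

\begin{definition}
A \emph{weighted tournament} is a family of integer \emph{weights} $w(i,j)=-w(j,i)$, for distinct $i,j\in\{1,\dots,n\}$. It is \emph{bipartite} if the indices can be split into sets $L$ and $R$ with $w=0$ inside each set. A profile \emph{induces} $w$ if the margin of $c_i$ over $c_j$ is $w(i,j)$ for all $i\ne j$.
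\end{definition}

Zero counts as an even weight. In the following lemma, vertical lines have slope $\infty$.

\begin{lemma}\label{lem}
Let $P_1,\dots,P_n$ be distinct points such that the slope of each line $P_iP_j$ is a positive even integer or $\infty$. Let $w$ be a weighted tournament whose weights all have the same parity. Suppose that, for $y_i>y_j$, the weight $w(i,j)$ depends only on the slope of $P_iP_j$. Then $w$ is induced by linear voters of the form $\pm(-s-1,\,1)$, where $s$ is $0$ or one of the finite slopes.
\end{lemma}

\begin{proof}
Let $s_1<\dots<s_m$ be the slopes and $w_1,\dots,w_m$ their weights. Put $s_0=0$ and $w_0=-w_m$. For $q=1,\dots,m$, take
\[
\mu_q=\frac{w_q-w_{q-1}}2\quad\text{copies of the linear voter}\quad v_q=(-s_{q-1}-1,\,1).
\]
By the parity assumption, $\mu_q$ is an integer. If it is negative, we mean $|\mu_q|$ copies of $-v_q$.

No slope is $0$, so the $y_i$ are distinct. Consider a pair with $y_i>y_j$ and slope $s_r$. For $v_q$, the score of $c_i$ minus the score of $c_j$ is
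\[
(y_i-y_j)\Bigl(1-\frac{s_{q-1}+1}{s_r}\Bigr).
\]
Since $s_{q-1}<s_{q-1}+1<s_q$, this is positive for $q\le r$ and negative for $q>r$. So there are no ties, and the margin of $c_i$ over $c_j$ is
\[
\sum_{q\le r}\mu_q-\sum_{q>r}\mu_q=\frac{w_r-w_0}2-\frac{w_m-w_r}2=w_r.\qedhere
\]
\end{proof}

\begin{example}
Take the points $(2,4)$, $(4,16)$, $(8,64)$ and the cycle $w(1,2)=w(2,3)=w(3,1)=1$. The slopes $6,10,12$ have weights $-1,1,-1$, so $(\mu_1,\mu_2,\mu_3)=(-1,1,-1)$. The three voters use the scores $x-y$, $y-7x$ and $11x-y$. Their rankings are $c_1>c_2>c_3$, $c_3>c_1>c_2$ and $c_2>c_3>c_1$, which is Condorcet's profile.
\end{example}

To prove Theorem~\ref{th:induce}, it remains to choose the points $P_i$ and to position everybody so that a higher score means a smaller distance. The positions below are explicit integers of $O(n)$ bits. Hence the rankings, their multiplicities $|\mu_q|\le\max|w(i,j)|$ and the positions can all be computed in polynomial time. The hardness results follow from this in the usual way.

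\begin{proof}[Proof of Theorem~\ref{th:kemeny} and Corollary~\ref{cor:slater}]
The feedback arc set problem asks for the least number of arcs whose removal makes a given loopless digraph acyclic. It is NP-hard \cite{karp}. This number is also the minimum, over all rankings $>$ of the vertices, of the number $\beta(>)$ of arcs whose head is ranked above their tail.

Subdivide every arc once. This preserves the optimum and gives a bipartite digraph without opposite arcs, say with vertices $1,\dots,n$ and arc set $A$. Put $w(i,j)=2=-w(j,i)$ for $(i,j)\in A$, and $w=0$ on non-adjacent pairs. For each norm, the proof of Theorem~\ref{th:induce} gives in polynomial time a profile $\mathcal P$ of $N\le n(n-1)$ voters that induces $w$, together with its positions. Ranking $c_i$ above $c_j$ contradicts $(N-w(i,j))/2$ voters, so
\[
KT(>,\mathcal P)=\frac N2\binom n2-|A|+2\beta(>).
\]
The Slater objective is $\beta(>)$ itself. An optimal ranking for either rule therefore minimizes $\beta$.
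\end{proof}

\section{Proof of Theorem~\ref{th:induce} under $\ell_1$}\label{sec:l1}

Let $w$ be bipartite, with sides $L$ and $R$ and even weights. Put
\[
P_i=(1,2^{i+1})\ \text{ for } i\in R,\qquad P_i=-(1,2^{i+1})\ \text{ for } i\in L.
\]
Pairs on the same side have slope $\infty$ and weight $0$. Any other pair $\{i,j\}$ has slope $2^i+2^j$, whose binary expansion determines the pair. So Lemma~\ref{lem} applies, and gives linear voters $(a,b)$ with $b=\pm1$ and $|a|\le2^{n+1}$.

Take $K=2^{n+1}$. Position $c_i$ at $(Kx_i,\,y_i)$ and the voter $v=(a,b)$ at $(a,\,Kb)$, as in Figure~\ref{fig}. Since $x_i,b\in\{-1,1\}$ and $|a|,|y_i|\le K$,
\begin{equation}\label{eq:l1}
|Kx_i-a|=K-ax_i,\qquad |Kb-y_i|=K-by_i.
\end{equation}
Thus $d_1(v,c_i)=2K-(ax_i+by_i)$, and a higher score means a smaller distance.\qed

\begin{figure}[ht]
\centering
\begin{tikzpicture}[scale=0.42]
\draw[gray] (-4,-4) rectangle (4,4);
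\draw[very thick] (-1.5,4) -- node[above] {$K-ax_i$} (4,4) -- node[right] {$K-by_i$} (4,1);
\filldraw (-1.5,4) circle (4pt) node[below] {$v$};
\filldraw (4,1) circle (4pt) node[left] {$c_i$};
\node[left] at (-4,-1.5) {$L$};
\node[right] at (4,-1.5) {$R$};
\end{tikzpicture}
\caption{On the square $[-K,K]^2$, the distance is $2K$ minus the score.}\label{fig}
\end{figure}

\section{Proof of Theorem~\ref{th:induce} under $\ell_\infty$}\label{sec:linf}

Apply the linear map $(x,y)\mapsto(x+y,\,x-y)$ to the positions of Section~\ref{sec:l1}. By the familiar identity $\max(|x+y|,|x-y|)=|x|+|y|$, the new $\ell_\infty$ distances equal the old $\ell_1$ distances.\qed

\section{Proof of Theorem~\ref{th:induce} under $\ell_2$}\label{sec:l2}

Let $w$ have weights of the same parity, and put $P_i=(2^i,4^i)$. The pair $\{i,j\}$ again has slope $2^i+2^j$, so Lemma~\ref{lem} applies.

Take $K=16^n$. Position $c_i$ at $P_i$ and the voter $v=(a,b)$ at $(Ka,Kb)$. Then
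\[
d_2(v,c_i)^2=K^2(a^2+b^2)-2K(ax_i+by_i)+(x_i^2+y_i^2).
\]
The first term does not depend on $i$, the scores are distinct integers, and the last term lies strictly between $0$ and $2K$. So a higher score means a smaller distance.\qed

\section{Proof of Theorem~\ref{th:lp}}\label{sec:lp}

Fix $p$ with $1<p<\infty$. We keep the profiles of Sections~\ref{sec:l1} and~\ref{sec:l2} and change only the positions.

\medskip\noindent{\bf Hardness.}
By Taylor's theorem there is an integer $C\ge1$, depending only on $p$, such that $|(1-z)^p-1+pz|\le Cz^2$ for $|z|\le1/2$. Let $B=2^{n+1}$, and use the positions of Section~\ref{sec:l1} with the larger value $K=5CB^2$. As $|ax_i|,|by_i|\le B\le K/2$, the equalities~\eqref{eq:l1} still hold, and
\[
\frac{d_p(v,c_i)^p}{K^p}=\Bigl(1-\frac{ax_i}K\Bigr)^p+\Bigl(1-\frac{by_i}K\Bigr)^p=2-\frac pK(ax_i+by_i)+e_i,
\]
where $|e_i|\le2CB^2/K^2<1/(2K)$. The scores are distinct integers, so a higher score means a smaller distance. The positions are still integers of $O(n)$ bits, and the reduction of Subsection~\ref{subsec:tournament} applies unchanged.

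\medskip\noindent{\bf Inducibility.}
Take the points and linear voters of Section~\ref{sec:l2}. Position $c_i$ at $P_i$ and the voter $v=(a,b)$ at $(K\alpha,Kb)$, where $\alpha=\operatorname{sgn}(a)\,|a|^{1/(p-1)}$. The derivative of $z\mapsto|z|^p$ equals $pa$ at $\alpha$, and $pb$ at $b=\pm1$. Hence, as $K\to\infty$,
\[
\frac{d_p(v,c_i)^p}{K^p}=\Bigl|\alpha-\frac{x_i}K\Bigr|^p+\Bigl|b-\frac{y_i}K\Bigr|^p=|\alpha|^p+1-\frac pK(ax_i+by_i)+o\Bigl(\frac1K\Bigr).
\]
There are finitely many voters and candidates, so for large $K$ a higher score means a smaller distance for every voter.\qed

\section{Conclusion}

Once the pairs of candidates are sorted by slope, each linear voter contributes a step function to the margins, and a sequence of weights of the same parity is a sum of such steps. This observation gives the results of \cite{est} under $\ell_1$, $\ell_2$ and $\ell_\infty$, and the NP-hardness of Kemeny ranking and Slater ranking in the plane under each fixed $\ell_p$ with $1\le p\le\infty$. Appending zero coordinates carries the hardness to all higher dimensions.

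Two questions are not addressed here.
\begin{itemize}
\item Which non-bipartite weighted tournaments can be induced in the plane under $\ell_1$, or equivalently under $\ell_\infty$?
\item The number of voters in our reduction grows with the input. For unrestricted preferences, Peters \cite{peters} and Madarasi \cite{madarasi} recently showed that Kemeny ranking is NP-hard with three voters. Is this also true for 2-Euclidean preferences?
\end{itemize}

\end{document}
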